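# A short proof of the Jbilou–Sadok theorem on GMRES for skew symmetric systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Jbilou and Sadok proved that, for a real nonsingular skew symmetric matrix, the reduced rank extrapolation (RRE), or equivalently GMRES, stagnates at every odd step, while the restarted method GMRES($m$) converges from every initial vector when $m\ge2$. We deduce each assertion in a few lines from the minimal residual property, with no auxiliary lemma. For the first, we average the optimal matrix polynomial with its transpose. For the second, we use one fixed quadratic polynomial. This gives a convergence factor at least as good as the original one, and attained for $m=2$ and $m=3$.

*Mathematics Subject Classification:* 65F10

## 1. Introduction

The aim of this note is to simplify the proof of the two results on skew symmetric systems which Jbilou and Sadok [8] single out in their study of the RRE [4], [9] and of the minimal polynomial extrapolation (MPE) [2]. On linearly generated sequences, the RRE gives the same iterates as GMRES [10]; see Sidi [11]. Let $C$ be real, nonsingular and skew symmetric, with condition number $\kappa$. Theorem 5 of [8] states that the residuals for $Cx=b$ satisfy $\|r_{2j+1}\|=\|r_{2j}\|$. Theorem 11 states that GMRES($m$) converges for $m\ge 2$, and its proof gives the factor $(1-\kappa^{-2})^{1/2}$ per cycle.

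The stagnation has been proved in several ways. In [8], the odd coefficients of the residual polynomial are shown to solve a homogeneous Gram system, hence to vanish, and a projector identity completes the argument. Greif and Varah [7] obtained the result for their minimal residual algorithm. Greif, Paige, Titley-Peloquin and Varah [6] derived it from the zero pattern of the Lanczos matrix, and Du et al. [3] treated singular systems. It also follows from Brown's theorem [1], which links stagnation to the singularity of the Arnoldi matrix, but the work then lies in that theorem.

The simplest self-contained proof known to us is due to Eisenstat [5]. He first shows that the Krylov subspaces generated by the even and by the odd powers of $C$ are orthogonal. He then splits each trial vector along them, locates the corresponding parts of the residual, and concludes by checking the normal equations or by the Pythagorean theorem.

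Our proof also discards the odd powers, but it needs neither the orthogonality lemma nor the splitting of the Krylov subspace. Transposing a polynomial in $C$ preserves the norm of the residual and changes the sign of the odd terms, so one triangle inequality suffices. The ingredients are not new. Averaging $p(z)$ with $p(-z)$ is a classical device for approximation on symmetric sets. Vecharynski and Langou [13, Lemma 4 and Corollary 7] used the invariance of the residual norm under transposition to study restart cycles for normal and skew-Hermitian matrices. We have not found the two combined into a proof of the stagnation theorem.

For the restarted method, we replace the angle computations of [8] by a comparison with the classical Richardson iteration for the normal equations. The resulting estimate also follows from [5] and the standard theory of conjugate gradients, so we do not claim it as new. The use of $C^2$ to exclude stagnation for more general matrices is studied in [12].

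Section 2 recalls the definitions. The two proofs are given in Sects. 3 and 5 and are independent of each other. For completeness, Sect. 4 recovers the comparison of the MPE and the RRE made in [8]. Two examples close the paper.

*Notations:* All matrices, vectors and polynomials are real, and the arithmetic is exact. We use the Euclidean inner product $(\cdot,\cdot)$, its norm and the induced matrix norm. The symmetric part of $X$ is $X_{\rm s}=(X+X^{\rm T})/2$. The extreme singular values of $C$ are $\sigma_{\min}$ and $\sigma_{\max}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$. Finally, $\Pi_k$ is the set of polynomials $p$ of degree at most $k$ with $p(0)=1$.

## 2. Vector extrapolation methods

Let $C$ be a nonsingular matrix of order $N$ and consider the system $Cx=b$. Given $x_0$, set $r_0=b-Cx_0$ and

$$V_k=\mathrm{span}\{r_0,Cr_0,\dots,C^{k-1}r_0\},\qquad W_k=CV_k,$$

with $V_0=W_0=\{0\}$. The sequence to be extrapolated is

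$$s_0=x_0,\qquad s_{j+1}=(I-C)s_j+b.$$

Its differences are $\Delta s_j=b-Cs_j=(I-C)^jr_0$ and $\Delta^2s_j=-C\Delta s_j$.

Both methods form a combination $x_k=\sum_{j=0}^k\alpha_js_j$ with $\sum_{j=0}^k\alpha_j=1$, whose residual is

$$b-Cx_k=p(C)r_0,\qquad p(z)=\sum_{j=0}^k\alpha_j(1-z)^j. \tag{2.1}$$

As the $\alpha_j$ vary, $p$ runs through $\Pi_k$ and the residual runs through $r_0+W_k$.

The MPE residual $\rho_k$ is required to be orthogonal to $\Delta s_0,\dots,\Delta s_{k-1}$, that is, to $V_k$. It may fail to exist. The RRE residual $r_k$ is required to be orthogonal to $\Delta^2s_0,\dots,\Delta^2s_{k-1}$, that is, to $W_k$. Hence $r_k$ is the unique shortest vector of $r_0+W_k$:

$$\|r_k\|=\min_{p\in\Pi_k}\|p(C)r_0\|. \tag{2.2}$$

This is the definition of the GMRES residual, and it is all that Theorems 1 and 3 use.

## 3. Analysis of the RRE

We begin with Theorem 5 of [8].

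**Theorem 1.** *Let $C$ be real, nonsingular and skew symmetric. Then, for every $r_0$,*

$$\|r_{2j+1}\|=\|r_{2j}\|,\qquad j=0,1,\dots$$

*Proof.* Write $r_{2j+1}=Xr_0$, where $X=p(C)$ and $p\in\Pi_{2j+1}$. The matrix $X^{\rm T}=p(-C)$ commutes with $X$, so

$$\|X^{\rm T}r_0\|^2=(r_0,XX^{\rm T}r_0)=(r_0,X^{\rm T}Xr_0)=\|Xr_0\|^2.$$

The polynomial $\frac12(p(z)+p(-z))$ lies in $\Pi_{2j}$, and its value at $C$ is $X_{\rm s}$. By (2.2),

$$\|r_{2j+1}\|\le\|r_{2j}\|\le\|X_{\rm s}r_0\|\le\tfrac12\|Xr_0\|+\tfrac12\|X^{\rm T}r_0\|=\|r_{2j+1}\|.\qquad\square$$

*Remarks.* 1. The proof does not assume that the Krylov vectors are independent, so termination needs no separate treatment. It does not use the invertibility of $C$ either, if (2.2) is taken as the definition.

2. The shortest vector of $r_0+W_{2j+1}$ is unique, so $r_{2j+1}=r_{2j}=X_{\rm s}r_0$. Since $X_{\rm s}$ is a polynomial in $CC^{\rm T}=-C^2$, this vector is also the shortest of the form $h(CC^{\rm T})r_0$ with $h\in\Pi_j$. It is therefore the $j$-th residual of the conjugate gradient method for $C^{\rm T}Cx=C^{\rm T}b$, started at $x_0$ and measured as $b-Cx$. Thus the argument gives the whole minimal residual part of [5, Theorem 2].

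3. The averaging does not depend on an inner product. In any matrix norm with $\|X^{\rm T}\|=\|X\|$, the same chain of inequalities shows that $\|p(C)\|$ has the same minimum over $\Pi_{2j+1}$ as over $\Pi_{2j}$.

## 4. Analysis of the MPE

In this section $C$ need not be skew symmetric. The next statement collects Theorems 3, 7 and 10 of [8]. The geometry is that of [8], and we only dispense with the projectors.

**Theorem 2.** *Let $C$ be real and nonsingular, let $r_0\ne0$ and $k\ge1$, and assume that $\rho_k$ exists. Let $\theta_k$ be the least acute angle between $r_0$ and a line of $W_k$, and let $\varphi_k$ be the acute angle between $r_0$ and $r_0-\rho_k$. Then*

$$\|r_k\|=\|r_0\|\sin\theta_k,\qquad\|\rho_k\|=\|r_0\|\tan\varphi_k, \tag{4.1}$$

*and*

$$\|r_k\|\sin\varphi_k=\|\rho_k\|\sin\theta_k\cos\varphi_k,\qquad\|r_k\|\le\|\rho_k\|\cos\varphi_k. \tag{4.2}$$

*Proof.* A line through the origin which makes the angle $\psi$ with $r_0$ is at distance $\|r_0\|\sin\psi$ from $r_0$. Minimizing over the lines of $W_k$ gives the first formula of (4.1).

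Since $r_0\in V_k$, the triangle with vertices $0,r_0,\rho_k$ has a right angle at $0$. Its angle at $r_0$ is $\varphi_k<\pi/2$, which gives the second formula (if $\rho_k=0$, then $\varphi_k=0$).

Eliminating $\|r_0\|$ gives the identity in (4.2). Finally, $r_0-\rho_k$ is a nonzero vector of $W_k$, so $\theta_k\le\varphi_k$ and $\|r_k\|\le\|r_0\|\sin\varphi_k=\|\rho_k\|\cos\varphi_k$. $\square$

## 5. Incomplete form of the RRE

A cycle of GMRES($m$), called IRRE($m,0$) in [8], performs $m$ steps of the RRE from the vector produced by the preceding cycle. Let $x_k^{\rm IR}$ and $r_k^{\rm IR}$ be the iterate and the residual after $k$ cycles, with $x_0^{\rm IR}=x_0$. Set

$$\omega=\frac{2}{\sigma_{\min}^2+\sigma_{\max}^2},\qquad\gamma=\frac{\kappa^2-1}{\kappa^2+1}<1,$$

so that $1-\omega\sigma_{\min}^2=\gamma$ and $1-\omega\sigma_{\max}^2=-\gamma$. The following result contains Theorem 11 of [8].

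**Theorem 3.** *Let $C$ be real, nonsingular and skew symmetric, and let $m\ge2$. Then, for every $x_0$,*

$$\|r_k^{\rm IR}\|\le\gamma\,\|r_{k-1}^{\rm IR}\|,\qquad k=1,2,\dots, \tag{5.1}$$

*and $x_k^{\rm IR}$ converges to $C^{-1}b$.*

*Proof.* The matrix $I+\omega C^2=I-\omega C^{\rm T}C$ is symmetric with eigenvalues in $[-\gamma,\gamma]$, so its norm is at most $\gamma$. Taking $p(z)=1+\omega z^2\in\Pi_m$ in (2.2), with initial residual $r_{k-1}^{\rm IR}$, gives (5.1). Hence $C^{-1}b-x_k^{\rm IR}=C^{-1}r_k^{\rm IR}\to0$. $\square$

*Remarks.* 1. We have $\gamma\le1-\kappa^{-2}\le(1-\kappa^{-2})^{1/2}$, with strict inequalities when $\kappa>1$. So (5.1) implies the estimate obtained in [8].

2. Taking $p(z)=(1+\omega z^2)^{\lfloor m/2\rfloor}$ replaces $\gamma$ by $\gamma^{\lfloor m/2\rfloor}$ in (5.1). We do not claim that this factor is optimal for $m\ge4$.

## 6. Examples

*Example 1*

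The skew symmetric test matrix of [8] has order 40, with $1$ on the superdiagonal, $-1$ on the subdiagonal and zeros elsewhere. Its singular values are $2|\cos(l\pi/41)|$, $l=1,\dots,40$, so

$$\kappa=\frac{\cos(\pi/41)}{\sin(\pi/82)}\approx26.03.$$

The factor of [8] is about $0.99926$, while $\gamma\approx0.99705$. For a given tolerance, the bound on the number of cycles is about four times smaller.

*Example 2*

We show that, for $m=2$ or $m=3$ and every real nonsingular skew symmetric $C$, some $x_0$ gives equality in (5.1) at every cycle. If $\kappa=1$, then $\gamma=0$ and every $x_0$ does so.

Let $\kappa>1$. Choose unit eigenvectors $u$ and $v$ of $C^{\rm T}C=-C^2$ for the eigenvalues $\sigma_{\min}^2$ and $\sigma_{\max}^2$, and put

$$w_\pm=\sigma_{\max}u\pm\sigma_{\min}v.$$

Since $u\perp v$, we have

$$\|w_+\|=\|w_-\|,\qquad(I+\omega C^2)w_\pm=\gamma w_\mp,\qquad(w_\mp,C^2w_\pm)=0.$$

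The matrix $C$ preserves each eigenspace of $C^2$, and $(u,Cu)=(v,Cv)=0$. Hence $Cu$ and $Cv$ are orthogonal to both $u$ and $v$, so $w_\mp$ is also orthogonal to $Cw_\pm$ and $C^3w_\pm$.

By the definition of the RRE, a cycle with initial residual $w_\pm$ therefore ends with the residual $\gamma w_\mp$. For $x_0=C^{-1}(b-w_+)$ we obtain $\|r_k^{\rm IR}\|=\gamma^k\|r_0\|$ for all $k$.

## References

1. Brown, P.N. (1991): A theoretical comparison of the Arnoldi and GMRES algorithms, SIAM J. Sci. Stat. Comput. 12, 58–78
2. Cabay, S., Jackson, L.W. (1976): A polynomial extrapolation method for finding limits and antilimits of vector sequences, SIAM J. Numer. Anal. 13, 734–752
3. Du, K., Fan, J.-J., Sun, X.-H., Wang, F., Zhang, Y.-L. (2023): On Krylov subspace methods for skew-symmetric and shifted skew-symmetric linear systems, arXiv:2307.16460
4. Eddy, R.P. (1979): Extrapolating to the limit of a vector sequence, in: Wang, P.C.C. (ed.) Information Linkage Between Applied Mathematics and Industry, pp. 387–396, Academic Press, New York
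5. Eisenstat, S.C. (2015): Equivalence of Krylov subspace methods for skew-symmetric linear systems, arXiv:1512.00311
6. Greif, C., Paige, C.C., Titley-Peloquin, D., Varah, J.M. (2016): Numerical equivalences among Krylov subspace algorithms for skew-symmetric matrices, SIAM J. Matrix Anal. Appl. 37, 1071–1087
7. Greif, C., Varah, J.M. (2009): Iterative solution of skew-symmetric linear systems, SIAM J. Matrix Anal. Appl. 31, 584–601
8. Jbilou, K., Sadok, H. (1995): Analysis of some vector extrapolation methods for solving systems of linear equations, Numer. Math. 70, 73–89
9. Mešina, M. (1977): Convergence acceleration for the iterative solution of the equations X = AX + f, Comput. Methods Appl. Mech. Eng. 10, 165–173
10. Saad, Y., Schultz, M.H. (1986): GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput. 7, 856–869
11. Sidi, A. (1988): Extrapolation vs. projection methods for linear systems of equations, J. Comput. Appl. Math. 22, 71–88
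12. Simoncini, V., Szyld, D.B. (2008): New conditions for non-stagnation of minimal residual methods, Numer. Math. 109, 477–487
13. Vecharynski, E., Langou, J. (2008): The cycle-convergence of restarted GMRES for normal matrices is sublinear, arXiv:0806.3260
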